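\documentclass{article}

\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\prat}{\ensuremath{\mathbb{P}}-rating}
\newcommand{\brat}{\ensuremath{\mathbb{B}}-rating}
\newcommand{\rs}{\operatorname{rs}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{Friends-only rating systems\\ and the limits of their resistance to bribery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study rating systems on a social network in which each customer is shown a figure between the lowest and the highest evaluation given by her friends. Customers may abstain, as long as each sees at least one evaluation. A service provider who knows the network and the evaluations can pay for higher evaluations or for new ones. The \emph{overhead} of a system is the largest factor, over all sets of voters, by which bribes must cost more to make it bribery-proof than to make the best system bribery-proof.

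We show that, when each rating is computed from the friends' evaluations alone, the least overhead that can be guaranteed on networks of $n$ customers is $\rs(n)/n$ up to a factor $O(\log^2(n^2/\rs(n)))$, where $\rs$ is the extremal function of the Ruzsa--Szemer\'edi $(6,3)$ problem. This overhead is $n^{1-o(1)}$ and yet $o(n)$. In the worst case, plain averaging over friends can thus be improved by an unbounded factor, but no rule improves it by a polynomial one. Knowing who voted within distance $r$ brings the worst-case overhead to between $\Omega(n^{1/(2r)})$ and $n^{4/r}$, and knowing who voted everywhere brings it to $1$. We also characterise the subgraph-closed classes of networks on which friends-only systems achieve bounded overhead.
\end{abstract}

\section{Introduction}

Suppose that you run a review site and have learnt that restaurants are buying reviews. You stop publishing a single average and show each user only what her friends think. Most users, however, write nothing, and one evening a thousand of them find that just two of their friends have reviewed a certain restaurant. For all thousand, one of the two is the same person, whom the restaurant is about to invite to dinner. The remedy is plain to anyone who sees the whole picture: each user should listen to her other friend. But a user who sees only her own friends may be unable to tell which is which. Could you, knowing the whole network, have designed the system so that this never happens?

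\citet{GT16} proposed personalised rating, or \prat{}, as a defence against bribery: each customer sees the average evaluation of her friends. They showed that it is bribery-proof in expectation when everybody votes and the briber does not know the customers' positions, and that dropping either assumption can make bribery profitable. This leaves open whether the weakness lies in taking a plain average or in the very idea of consulting only one's friends. We answer this question for a fully informed briber, in the worst case over networks and sets of voters.

{\bf Our contribution} We consider \emph{all} systems that keep each customer's rating within the range of her friends' evaluations, assuming, as Grandi and Turrini do, that she sees at least one. Each system becomes bribery-proof only when bribes are expensive enough. We compare this price with the least one achievable for the same set of voters, and call the worst ratio the \emph{overhead} of the system. As a benchmark, we observe that a single system, which balances the voters' influence across the whole network, has overhead $1$ (Theorem~\ref{thm:balanced}).

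Our main result, Theorem~\ref{thm:main}, concerns \emph{friends-only} systems. These may be tailored to the network in any way, but compute each rating from the friends' evaluations alone. The least overhead $\rho_1(n)$ that they can guarantee on networks of at most $n$ customers satisfies
\[
\Omega\Big(\frac{\rs(n)}{n}\Big)\;\le\;\rho_1(n)\;\le\; O\Big(\frac{\rs(n)}{n}\,\log^2\frac{n^2}{\rs(n)}\Big),
\]
where $\rs(n)$ is the Ruzsa--Szemer\'edi function. In particular, there is a network on which every friends-only system, for some set of voters, lets the restaurant gain $n^{1-o(1)}$ from one bought review, although the balanced system would concede at most $2$. Seeing the friends of friends does not help. On the other hand $\rho_1(n)=o(n)$, while \prat{} has worst-case overhead $\Theta(n)$.

We then show two ways around the impossibility. Seeing to distance $3$ already gives overhead at most $2\sqrt n$, and a horizon of order $\log n$ is necessary and sufficient for constant overhead on all networks (Theorem~\ref{thm:radius}). On a subgraph-closed class of networks, friends-only systems achieve bounded overhead exactly when the class does not contain $1$-subdivisions of arbitrarily dense graphs (Theorem~\ref{thm:classes}). Our upper bounds for local systems are existence results, and we do not bound the time needed to design them.

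{\bf Related research lines} Our work draws on three bodies of literature.

\begin{description}
\item[Bribery in rating systems] \citet{GST18,GST20} continued the study of \prat{} and proved that optimal bribery is NP-hard in the presence of non-voters. \citet{SRBC20} analyse bribes under reputation-based rankings, and \citet{ZMLL19} treat bribery as a game among sellers. These works examine particular rules, whereas our lower bounds hold for every rule with given information.

\item[Load balancing and locality] Our benchmark is the classical lexicographically optimal allocation \citep{Meg74,Fuj80}, known in game theory as the egalitarian solution \citep{DR89}. Its monotonicity is known in that setting \citep{Dut90}, and we claim no novelty for Lemma~\ref{lem:balanced}. Optimisation from local views was studied by \citet{PY93}, locality on a network known in advance by \citet{SS13}, and distributed load balancing by, among others, \citet{ABL20}. Theorem~\ref{thm:radius} adapts two standard tools of this area, high-girth graphs \citep{Lin92} and ball growing \citep{AP90}.

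\item[Ruzsa--Szemer\'edi graphs] The graphs of \citet{RS78} govern the size of matching sparsifiers \citep{GKK12}, and this duality inspired our Lemma~\ref{lem:close}. The closest work to ours is that of \citet{ABLLW25}, continued by \citet{HMT26}, who relate sparsifiers for load balancing to a more restrictive family of graphs. There the set of clients varies and the assignment is computed centrally. Here it is the servers, that is, the voters, that vary, and each client decides alone.
\end{description}

{\bf Paper structure} Section~\ref{sec:setup} sets up the model. Section~\ref{sec:balanced} identifies the best system when information is unrestricted. Section~\ref{sec:friends} proves the main theorem, and Section~\ref{sec:boundaries} deals with wider horizons and sparser networks. Section~\ref{sec:conclusion} lists what remains open.

\section{Basic setup}\label{sec:setup}

We follow the model of \citet{GT16}, leaving the aggregation rule and the price of bribes free.

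\subsection{Customers and evaluations}

A \emph{network} is a finite undirected graph $G=(C,E)$ on a non-empty set of \emph{customers}. We write $B_r(c)$ for the set of customers within distance $r$ of $c$. The neighbourhood $N(c)=B_1(c)$ includes $c$, and $N(K)=\bigcup_{c\in K}N(c)$. For a function $f$ and a set $S$ we write $f(S)=\sum_{v\in S}f(v)$. Logarithms are in base $2$.

An \emph{evaluation} is a function $e:C\to[0,1]\cup\{*\}$, where $*$ denotes abstention. Its set of \emph{voters} is $V=\{c\mid e(c)\ne *\}$, and we put $N_V(c)=N(c)\cap V$. A set $V$ is \emph{admissible} if $N_V(c)\neq\emptyset$ for all $c$. Only admissible sets of voters are considered.

\subsection{Rating systems}

\begin{definition}
A \emph{rating system} on $G$ assigns to each customer $c$ and each evaluation $e$, with voters $V$, a number $R(c,e)$ such that
\[
\min_{v\in N_V(c)}e(v)\;\le\; R(c,e)\;\le\;\max_{v\in N_V(c)}e(v).
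\]
It is \emph{$r$-local} if $R(c,e)$ depends on $e$ only through its restriction to $B_r(c)$. It is \emph{friends-only} if it is $1$-local.
\end{definition}

\noindent
A system need not be linear, monotone, continuous or anonymous, and it may depend on the whole of $G$. The \prat{} is the friends-only system that averages $e$ over $N_V(c)$.

\subsection{Utilities, strategies and prices}

The \emph{utility} of the restaurant is $u(e)=\sum_{c\in C}R(c,e)$. A \emph{strategy} is a function $\sigma:C\to[0,1]$. It turns $e$ into the evaluation $e^\sigma$, in which a voter $c$ reports $\min\{1,e(c)+\sigma(c)\}$, a non-voter with $\sigma(c)>0$ reports $\sigma(c)$, and the remaining customers abstain. The \emph{gain} of $\sigma$ is $u(e^\sigma)-u(e)$. Its \emph{revenue at price} $\lambda\ge0$ is the gain minus $\lambda\,\sigma(C)$.

\begin{definition}
A system $R$ is \emph{bribery-proof for $V$ at price $\lambda$} if no strategy has positive revenue on any evaluation with voters $V$. The \emph{safe price} $\pi_R(V)$ is the least such $\lambda$, or $\infty$ if there is none. Let $\pi^*(V)=\inf_R\pi_R(V)$, over all rating systems on $G$. The \emph{overhead} of $R$ is $\max_V\pi_R(V)/\pi^*(V)$.
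\end{definition}

\noindent
We write $\rho_r(G)$ for the infimum of the overheads of $r$-local systems on $G$, and $\rho_r(n)$ for the maximum of $\rho_r(G)$ over networks with at most $n$ customers.

{\bf Discussion} The original model also requires bribes to be paid out of the initial utility. Our bounds on safe prices and overheads hold with or without this constraint. The upper bounds cover all strategies. The lower bounds use only the values $0$ and $1$, and remain valid if $0$ is replaced by $1/2$ and all bribes are halved. The initial utility is then at least $|C|/2$ and no gain exceeds $|C|/2$, so every profitable bribe is affordable. The lower bounds also cover systems with secret random choices, facing a briber who maximises expected revenue, since their expected ratings form a rating system with the same locality.

\section{Bribes under balanced rating}\label{sec:balanced}

In this section we compute $\pi^*(V)$ and give a system that attains it for all $V$ at once.

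\subsection{Influence weights}

A \emph{weighting} for $V$ consists of numbers $a(c,v)\geq0$, zero unless $v\in N_V(c)$, with $\sum_v a(c,v)=1$ for each $c$. The \emph{influence weight} of a voter $v$ is $w(v)=\sum_c a(c,v)$. An \emph{averaging system} fixes a weighting $a^V$ for each $V$, with influence weights $w^V$, and sets $R(c,e)=\sum_{v\in V} a^V(c,v)e(v)$. We call it \emph{diluting} if $w^{V'}(v)\le w^V(v)$ whenever $v\in V\subseteq V'$.

For $S\subseteq V$ let $g_V(S)=|\{c\mid N_V(c)\subseteq S\}|$ count the customers who hear only from $S$, and let
\[
h(V)=\max_{\emptyset\ne S\subseteq V}\frac{g_V(S)}{|S|}.
\]
Taking $S=V$ gives $h(V)\ge1$. Every weighting has $w(S)\ge g_V(S)$, so $h(V)\le\max_v w(v)$. If $V\subseteq V'$ then $g_{V'}(S)\le g_V(S\cap V)$, so $h(V')\le h(V)$.

\begin{lemma}\label{lem:diluting}
Under a diluting averaging system $R$, the gain of $\sigma$ is at most $\sum_{v\in V'}w^{V'}(v)\sigma(v)$, where $V'$ is the set of voters of $e^\sigma$. In particular, if $w^V(v)\le\alpha\, h(V)$ for all $V$ and all $v\in V$, then $\pi_R(V)\le\alpha\, h(V)$ for all $V$.
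\end{lemma}

\begin{proof}
Let $V$ be the voters of $e$, and read $e(v)$ as $0$ for $v\in V'\setminus V$. The gain is
\[
\sum_{v\in V'}w^{V'}(v)e^\sigma(v)-\sum_{v\in V}w^{V}(v)e(v)\le\sum_{v\in V'}w^{V'}(v)\big(e^\sigma(v)-e(v)\big),
\]
and $e^\sigma(v)-e(v)\le\sigma(v)$. The second claim follows from $h(V')\le h(V)$.
\end{proof}

\subsection{The optimal system}

For later use we also consider weightings of a subset $K\subseteq C$, in which only the customers in $K$ distribute weight. Such a weighting is \emph{balanced} if it minimises $\sum_v w(v)^2$. By strict convexity, all balanced weightings of $K$ for $V$ share the same influence weights $w^V_K$, and exactly one of them minimises $\sum_{c,v}a(c,v)^2$. We denote it by $b^V_K$. It depends on $V$ only through $V\cap N(K)$.

The \emph{balanced rating}, or \brat{}, is the averaging system with $a^V=b_C^V$. It can be computed in polynomial time by convex quadratic programming. It agrees with \prat{} whenever uniform weights are balanced, for instance on a regular network where all vote.

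\begin{lemma}\label{lem:balanced}
Let $K\subseteq C$ and $V\subseteq V'$, and write $w=w^V_K$ and $w'=w^{V'}_K$.
\begin{enumerate}
\item[(i)] For $t\geq0$, the set $S=\{v\in V\mid w(v)>t\}$ has $w(S)\le g_V(S)$. Hence $w(v)\le h(V)$ for all $v\in V$.
\item[(ii)] $w'(v)\le w(v)$ for all $v\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a balanced weighting, a customer gives weight only to those of her voting neighbours whose influence is least. Otherwise, moving a little weight to a less influential one would decrease the sum of squares.

(i) A customer who gives weight to $S$ thus has $N_V(c)\subseteq S$, which proves the inequality. For $t=h(V)$ it forces $S=\emptyset$.

(ii) Suppose that $w'(v)>w(v)=t$. The set $S=\{x\in V\mid w(x)\le t<w'(x)\}$ contains $v$. Let $A$ be the set of customers who give weight to $S$ in $b^{V'}_K$, and let $c\in A$. All members of $N_{V'}(c)$ have $w'>t$. Since $c$ has a neighbour in $S$, in $b^V_K$ she gives weight only to voters with $w\le t$, and so only to $S$. We obtain the contradiction $t|S|\ge w(S)\ge|A|\ge w'(S)>t|S|$.
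\end{proof}

\noindent
The two lemmas show that \brat{} minimises the briber's worst-case revenue at every price.

\begin{theorem}\label{thm:balanced}
Fix $V$ and $\lambda\ge0$, and let $\gamma=\max_{S\subseteq V}\big(g_V(S)-\lambda|S|\big)$. Under every rating system, some evaluation with voters $V$ admits a strategy of revenue at least $\gamma$. Under \brat{}, none admits a strategy of greater revenue. Hence $\pi^*(V)=h(V)$, and \brat{} has overhead $1$.
\end{theorem}

\begin{proof}
Let all voters report $0$, so that all ratings are $0$. Bribing the members of $S$ to report $1$ costs $\lambda|S|$ and raises at least $g_V(S)$ ratings to $1$.

Now consider \brat{}, which is diluting by Lemma~\ref{lem:balanced}. Let $V'$ be the voters after a strategy $\sigma$, let $w'$ be their influence weights, and let $S=\{v\in V'\mid w'(v)>\lambda\}$. By Lemmas~\ref{lem:diluting} and~\ref{lem:balanced}, the revenue is at most
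\begin{align*}
\sum_{v\in V'}(w'(v)-\lambda)\sigma(v)&\le w'(S)-\lambda|S|\le g_{V'}(S)-\lambda|S|\\
&\le g_V(S\cap V)-\lambda|S\cap V|\le\gamma .
\end{align*}
Finally, $\gamma\le0$ if and only if $\lambda\ge h(V)$.
\end{proof}

\begin{example}
Let $G$ be a star on $n$ customers who all vote. Then $h(V)=1$, while under \prat{} the centre has influence weight greater than $(n-1)/2$. Since \prat{} is diluting and no influence weight exceeds $n$, its worst-case overhead is $\Theta(n)$.
\end{example}

\section{Bribes under friends-only rating}\label{sec:friends}

Under \brat{} a customer hears only her friends, but how much she listens to each depends on who has voted elsewhere. We now measure what is lost without this information. The answer involves the following classical quantity.

\begin{definition}\label{def:rs}
A set $T\subseteq X\times Y\times Z$ is \emph{triangle-free} if
\[
(x',y,z),\ (x,y',z),\ (x,y,z')\in T\quad\text{implies}\quad (x',y',z')=(x,y,z).
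\]
We write $\rs(n)$ for the largest size of a triangle-free set with $|X|,|Y|,|Z|\le n$.
\end{definition}

\noindent
Equivalently, $T$ is the set of triangles of a tripartite graph in which each edge lies in exactly one triangle. Two members of $T$ that agree in two coordinates are equal, and $n\le\rs(n)\le n^2$. \citet{RS78}, using the construction of \citet{Beh46} for the lower bound, proved that
\begin{equation}\label{eq:rs}
n^2\,2^{-O(\sqrt{\log n})}\;\le\;\rs(n)\;=\;o(n^2).
\end{equation}

\subsection{A network that defeats every system}

Start from a bipartite graph between a set $W$ of \emph{reviewers} and a set $Z$ of \emph{readers}. Attach to each reader a new neighbour, her \emph{confidant}. Then attach to each reviewer and each confidant a new neighbour of degree one, her \emph{guard}. We call the result a \emph{guarded network}. It has $2|W|+3|Z|$ customers. In all the evaluations that we use on such networks, guards vote and readers abstain.

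\begin{lemma}\label{lem:guarded}
Suppose that all guards vote, and that the readers whose confidants abstain can be matched to distinct adjacent voting reviewers. Then the set $V$ of voters is admissible and $h(V)\le2$.
\end{lemma}

\begin{proof}
Each guard and the customer she guards put all their weight on the guard. Each reader puts hers on her confidant if the latter votes, and on her matched reviewer otherwise. No influence weight exceeds $2$.
\end{proof}

A triangle-free set lets us reuse the same readers in many copies of the situation described in the introduction.

\begin{proposition}\label{prop:lower}
For each $m\geq1$ there is a network with $7m$ customers on which the following holds. For every $2$-local system there is an evaluation whose voters $V$ satisfy $h(V)\le2$, and in which raising one voter from $0$ to $1$ gains at least $\rs(m)/(2m)$.
\end{proposition}

\begin{proof}
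Let $T\subseteq X\times Y\times Z$ be triangle-free, with $|T|=\rs(m)$ and with $X,Y,Z$ disjoint sets of size $m$. Form the guarded network with reviewers $X\cup Y$ and readers $Z$, joining $z$ to $x$ and to $y$ for every $(x,y,z)\in T$.

\emph{The voters.} For a reviewer $p$, let $Z_p$ be the set of readers adjacent to $p$. The \emph{partners} of $p$ are the other reviewers who share a triple with $p$. Let $V_p$ consist of $p$, her partners, all guards, and the confidants of the readers outside $Z_p$. The triples containing $p$ match $Z_p$ bijectively with the partners of $p$. By Lemma~\ref{lem:guarded}, $V_p$ is admissible and $h(V_p)\le2$.

We claim that
\begin{equation}\label{eq:view}
N_{V_x}(z)=N_{V_y}(z)=\{x,y\}\qquad\text{for all }(x,y,z)\in T.
\end{equation}
Under $V_x$, both $z$ and her confidant abstain. Any voting neighbour of $z$ other than $x$ is therefore a partner $y'$ of $x$. Then $T$ contains triples $(x_1,y',z)$, $(x,y,z)$ and $(x,y',z_1)$, and Definition~\ref{def:rs}, applied at $(x,y',z)$, gives $y=y'$. The case of $V_y$ is symmetric.

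\emph{The evaluations.} For $b\in\{0,1\}$ define $e_{p,b}$, with voters $V_p$, as follows.
\begin{itemize}
\item The reviewer $p$ reports $b$.
\item All other voters in $X$, and all guards of members of $X$, report $1$. All other voters in $Y$, and all guards of members of $Y$, report $0$.
\item For $z\in Z_p$, the guard of the confidant of $z$ reports $0$.
\item For $z\notin Z_p$, the confidant of $z$ and the confidant's guard report $0$ if $p\in X$, and $1$ if $p\in Y$. They thus agree with the partners of $p$.
\end{itemize}

Consider the bribe that turns $e_{p,0}$ into $e_{p,1}$. We check that it lowers no rating outside $Z_p$. Apart from $p$ and her guard, each customer outside $Z_p$ has unanimous voting neighbours, none of whom is $p$, so her rating does not change. The voting neighbours of $p$, and those of her guard, are these two customers themselves. If $p\in X$, both their ratings are $1$ after the bribe. If $p\in Y$, both are $0$ before it.

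\emph{The gain.} Fix $(x,y,z)\in T$. The ball $B_2(z)$ consists of readers, the reviewers adjacent to $z$ with their guards, and the confidant of $z$ with her guard. By \eqref{eq:view}, the evaluations $e_{x,1}$ and $e_{y,0}$ coincide on this ball. They therefore give $z$ the same rating $\theta$. By \eqref{eq:view} again, $R(z,e_{x,0})=0$ and $R(z,e_{y,1})=1$. So $z$ contributes $\theta$ to the gain from bribing $x$, and $1-\theta$ to the gain from bribing $y$.

Each pair $(p,z)$ with $z\in Z_p$ lies in exactly one triple. Summing over $T$, the gains of the $2m$ bribes add up to at least $|T|$, and one of them is at least $|T|/(2m)$.
\end{proof}

\subsection{A system for every network}

We now show that triangle-free sets are essentially the only obstacle. The system is a variant of \prat{} in which each customer is given a fixed list of \emph{close friends}. She averages over her voting close friends if there are any, and over all her voting neighbours otherwise. The work lies in choosing the lists.

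A \emph{link} is an ordered pair $(c,v)$ with $v\in N(c)$, and $v$ is its \emph{target}. Links $(c_1,v_1),\dots,(c_k,v_k)$ form an \emph{induced matching} if $v_j\in N(c_i)$ only when $i=j$. In particular their targets are distinct. Fix a network with at most $n$ customers. Let $D=\lceil4\rs(n)/n\rceil$, and let $L$ be the least non-negative integer with $2^LD\ge n$.

\begin{lemma}\label{lem:close}
There is a set $F$ of links such that
\begin{enumerate}
\item[(i)] each customer is the target of at most $DL$ links of $F$;
\item[(ii)] each induced matching disjoint from $F$ has at most $D(L+1)$ links.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $F=\emptyset$ and $W_0=C$, and proceed in phases $i=0,\dots,L-1$. In phase $i$, call $v\in W_i$ \emph{full} once $D$ links with target $v$ have been added during this phase. As long as there is an induced matching of $D$ links outside $F$ whose targets lie in $W_i$ and are not full, add it to $F$. When none is left, let $W_{i+1}$ be the set of full customers. No target receives more than $D$ links in a phase, so (i) holds.

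We claim that $|W_{i+1}|\le|W_i|/2$. We may assume that $m=|W_i|>0$. Let $M_1,\dots,M_t$ be the pairwise disjoint matchings added in phase $i$. Counting their $tD$ links by target gives $|W_{i+1}|\le t\le m$. Put $q=\lfloor n/m\rfloor\ge n/(2m)$ and
\[
T=\big\{\big(c,(v,s),(j,s)\big)\ \big|\ 1\le j\le t,\ (c,v)\in M_j,\ 1\le s\le q\big\}.
\]
The three coordinates range over sets of sizes $|C|$, $mq$ and $tq$, all at most $n$.

The set $T$ is triangle-free. Indeed, three triples arranged as in Definition~\ref{def:rs} must have the same $s$, and they yield links $(c',v)\in M_j$, $(c,v')\in M_j$ and $(c,v)\in M_{j'}$. Since $v\in N(c)$ and $M_j$ is induced, the first two links coincide. Thus $c'=c$, $v'=v$ and $(c,v)\in M_j$, whence $j'=j$.

It follows that $qtD\le\rs(n)\le nD/4$. Hence $t\le n/(4q)\le m/2$, which proves the claim. In particular $|W_L|\le n/2^L\le D$.

Now let $M$ be an induced matching disjoint from $F$. For each $i<L$, fewer than $D$ of its links have their target in $W_i\setminus W_{i+1}$, or phase $i$ would not have ended. At most $D$ have their target in $W_L$. This proves (ii).
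\end{proof}

\begin{proposition}\label{prop:upper}
Let $v$ be a close friend of $c$ when $(c,v)\in F$, with $F$ as in Lemma~\ref{lem:close}. The resulting friends-only system has overhead at most $6D(L+1)^2$.
\end{proposition}

\begin{proof}
The arrival of new voters never increases the weight that a customer gives to an existing voter, so the system is diluting. By Lemma~\ref{lem:diluting} and Theorem~\ref{thm:balanced}, it suffices to bound its influence weights by $6D(L+1)^2h(V)$.

Fix $V$, write $h=h(V)$, and let $A$ be the set of customers with no voting close friend. By Lemma~\ref{lem:close}(i), every voter $v$ has
\begin{equation}\label{eq:load}
w^V(v)\le DL+\sum_{c\in A}\frac1{|N_V(c)|}.
\end{equation}

For an integer $k\ge1$ let $A_k=\{c\in A\mid k\le|N_V(c)|<2k\}$ and $S=N(A_k)\cap V$. Then $|A_k|\le g_V(S)\le h|S|$. For each $x\in S$ choose $c_x\in A_k$ with $x\in N(c_x)$. Mark each voter independently with probability $1/(2k)$, and call $x\in S$ \emph{isolated} if she is the only marked member of $N_V(c_x)$. This has probability at least
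\[
\frac1{2k}\Big(1-\frac1{2k}\Big)^{2k-1}\ge\frac1{6k}.
\]
The links $(c_x,x)$ with $x$ isolated form an induced matching. It is disjoint from $F$, because $c_x\in A$ and $x$ votes. Taking expectations, Lemma~\ref{lem:close}(ii) gives $|S|/(6k)\le D(L+1)$. Therefore
\[
\sum_{c\in A_k}\frac1{|N_V(c)|}\le\frac{|A_k|}{k}\le6hD(L+1).
\]

We apply this to the $L$ powers of two below $2^L$. The customers with $|N_V(c)|\ge2^L$ contribute at most $n/2^L\le D$ to \eqref{eq:load}. Since $h\geq1$, we conclude that
\[
w^V(v)\le D(L+1)+6hDL(L+1)\le6D(L+1)^2h.\qedhere
\]
\end{proof}

\subsection{The overhead of friends-only rating}

The two propositions together give our main result.

\begin{theorem}\label{thm:main}
For all $n\ge7$,
\[
\frac{1}{13^3}\cdot\frac{\rs(n)}{n}\;\le\;\rho_2(n)\;\le\;\rho_1(n)\;\le\;30\,\frac{\rs(n)}{n}\,\log^2\frac{2n^2}{\rs(n)}.
\]
\end{theorem}

\begin{proof}
Let $m=\lfloor n/7\rfloor$, so that $7m\le n\le13m$. Proposition~\ref{prop:lower} and Theorem~\ref{thm:balanced} give $\rho_2(n)\ge\rs(m)/(4m)\ge\rs(m)/n$. Cutting each of $X$, $Y$ and $Z$ into $13$ parts of size at most $m$ shows that $\rs(n)\le13^3\rs(m)$. This proves the first inequality. The second holds because $1$-local systems are $2$-local.

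For the third, $\rs(n)\ge n$ gives $D\le5\rs(n)/n$. If $L\ge1$ then $2^{L-1}D<n$, so $2^{L+1}<n^2/\rs(n)$. If $L=0$ then $2^{L+1}=2\le2n^2/\rs(n)$. In both cases $L+1\le\log(2n^2/\rs(n))$, and Proposition~\ref{prop:upper} applies.
\end{proof}

\noindent
By \eqref{eq:rs}, the two bounds differ by a factor $O(\log n)$, and $n^2/\rs(n)$ tends to infinity. We obtain:

\begin{corollary}
For $r\in\{1,2\}$ we have $n\,2^{-O(\sqrt{\log n})}\le\rho_r(n)=o(n)$, and
\[
\log\frac{n}{\rho_r(n)}=(1+o(1))\log\frac{n^2}{\rs(n)}.
\]
\end{corollary}

\noindent
On this logarithmic scale, finding the best worst-case improvement on \prat{} that a friends-only system can offer is the same as solving the Ruzsa--Szemer\'edi problem.

\section{Boundaries of the impossibility}\label{sec:boundaries}

Proposition~\ref{prop:lower} relies on a short horizon and on a dense network. We relax these conditions in turn.

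\subsection{Wider horizons}

Call $K\subseteq C$ an \emph{$r$-cluster} if any two of its members are within distance $r-1$ in $G$. Local systems can be built by balancing inside clusters.

\begin{lemma}\label{lem:cover}
Let numbers $\mu_K\ge0$ be given for the $r$-clusters, with $\sum_{K\ni c}\mu_K=1$ for every $c$ and $\sum_{K:\,v\in N(K)}\mu_K\le\alpha$ for every $v$. Then $\rho_r(G)\le\alpha$.
\end{lemma}

\begin{proof}
Use the weightings $a^V(c,v)=\sum_{K\ni c}\mu_K\,b^V_K(c,v)$. The system is $r$-local, since $N(K)\subseteq B_r(c)$ for $c\in K$. Its influence weights are $\sum_K\mu_K w_K^V(v)$, and $w^V_K$ vanishes outside $N(K)$. By Lemma~\ref{lem:balanced}, the system is diluting and these weights are at most $\alpha\, h(V)$. Lemma~\ref{lem:diluting} concludes the proof.
\end{proof}

\begin{theorem}\label{thm:radius}
For all positive integers $n$ and $r$,
\[
\tfrac1{40}\,n^{1/(2r)}\;\le\;\rho_r(n)\;\le\; n^{1/\lceil r/4\rceil}.
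\]
Moreover, $\rho_3(n)\le2\sqrt n$.
\end{theorem}

\begin{proof}
\emph{Horizon three.} While some neighbourhood contains at least $\sqrt n$ unclustered customers, make them a cluster. Make the remaining customers singletons, and give all these clusters $\mu_K=1$. There are at most $\sqrt n$ clusters of the first kind, and each neighbourhood contains fewer than $\sqrt n$ of the second. Lemma~\ref{lem:cover} applies with $\alpha=2\sqrt n$.

\emph{General upper bound.} Let $k=\lceil r/4\rceil$. By linear programming duality, the least $\alpha$ available in Lemma~\ref{lem:cover} is the maximum of $\varphi(C)$ over $\varphi:C\to\mathbb R$ and $\psi:C\to\mathbb R_{\ge0}$, subject to $\psi(C)=1$ and $\varphi(K)\le\psi(N(K))$ for all $r$-clusters $K$. Subsets of clusters are clusters, so we may replace $\varphi$ by its positive part.

Start with $U=C$, and repeat the following until $U$ is empty. Choose $c\in U$ maximising $\varphi$, and let $U_i=U\cap B_{2i}(c)$. Since $\varphi(U_k)\le n\,\varphi(U_0)$, some $i<k$ has $\varphi(U_{i+1})\le n^{1/k}\varphi(U_i)$. Record $K=U_i$ and delete $U_{i+1}$ from $U$.

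Each recorded set is an $r$-cluster, because $4(k-1)\le r-1$. Distinct recorded sets are at distance at least $3$, so their neighbourhoods are disjoint. Summing over them,
\[
\varphi(C)\le n^{1/k}\sum_K\varphi(K)\le n^{1/k}\sum_K\psi(N(K))\le n^{1/k}.
\]

\emph{Lower bound.} Let $\xi=(n/10)^{1/(2r)}\ge n^{1/(2r)}/\sqrt{10}$. If $\xi<2$, the bound follows from $\rho_r(n)\geq1$. Otherwise let $d=\lfloor\xi\rfloor\ge2\xi/3$ and $m=4d^{2r-1}$. Take an edge-maximal simple graph $H$ on $m$ vertices with degrees at most $d$ and no cycle of length at most $2r$. By maximality, its vertices of degree less than $d$ are pairwise within distance $2r-1$. There are thus at most $2d^{2r-1}=m/2$ of them, and $H$ has between $dm/4$ and $dm/2$ edges.

Form the guarded network whose reviewers are the vertices of $H$ and whose readers are its edges, each joined to its two ends. It has at most $2m+3dm/2\le10d^{2r}\le n$ customers. Fix an $r$-local system. Let exactly the guards and the reviewers vote, all reporting $0$, and raise the reviewers to $1$ one at a time. The utility starts at $0$, and in the end every reader has rating $1$. Hence one of the $m$ steps, say the one that raises $p$, gains at least $d/4$.

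Modify the evaluations before and after this step by letting every confidant outside $B_{2r}(p)$ report $0$. The gain is unchanged, as customers in $B_r(p)$ do not see the modification and the others do not see the bribe. The readers whose confidants still abstain are the edges with an end within distance $r-1$ of $p$ in $H$. They all belong to a breadth-first tree from $p$, since one outside it would close a cycle of length at most $2r$. Match each of them to its end farther from $p$. By Lemma~\ref{lem:guarded}, the new set of voters has $h\le2$. The overhead is therefore at least $d/8\ge\xi/12\ge n^{1/(2r)}/40$.
\end{proof}

\noindent
The worst-case overhead thus falls from $n^{1-o(1)}$ to at most $2\sqrt n$ between horizons $2$ and $3$, and it is bounded if and only if $r=\Omega(\log n)$. The systems constructed above use the wider horizon only to learn \emph{who} voted. They never read the opinion of a stranger.

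\subsection{Sparser networks}

Given a linear order on $C$, let $Q(v)$ be the set of $x\le v$ such that $x\in N(v)$, or $x$ and $v$ have a common neighbour $c>v$. The \emph{$2$-colouring number} $\col_2(G)$ is the minimum of $\max_v|Q(v)|$ over all orders \citep{KY03}.

\begin{proposition}\label{prop:col}
Every network has $\rho_1(G)\le2\col_2(G)$.
\end{proposition}

\begin{proof}
Fix an optimal order, and let each customer adopt the evaluation of her last voting neighbour. This system is diluting. Suppose that $c$ follows $v$. If $c\le v$ then $c\in Q(v)$. If $c>v$ then $N_V(c)\subseteq Q(v)\cap V$, which holds for at most $h(V)|Q(v)|$ customers. So $w^V(v)\le2\col_2(G)h(V)$, and Lemma~\ref{lem:diluting} applies.
\end{proof}

Planar graphs have $\col_2\le11$ \citep[Theorem~1.5]{HOQRS17}. They therefore admit friends-only systems of overhead at most $22$, whereas \prat{} has linear overhead already on stars.

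The \emph{$1$-subdivision} of a simple graph $H$ replaces each edge by a path of length two. The \emph{density} of $H$ is its number of edges divided by its number of vertices. Let $\tau(G)$ be the largest density of a graph whose $1$-subdivision is a subgraph of $G$. The next lemma is in essence due to \citet{Dvo08}. We include a proof for completeness.

\begin{lemma}\label{lem:sparse}
The number $\col_2(G)$ is bounded by a function of $\tau(G)$.
\end{lemma}

\begin{proof}
Let $t\ge\max\{1,\tau(G)\}$ be an integer. In this proof no customer counts as her own neighbour. Given $W\subseteq C$, go through the customers outside $W$ and assign to each, if possible, a not yet assigned pair of her neighbours in $W$. The assigned pairs form a graph on $W$ whose $1$-subdivision lies in $G$, so at most $t|W|$ customers receive a pair. If a customer receives none, her neighbours in $W$ form a clique of this graph, and there are at most $2t+1$ of them.

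Suppose that $G$ has a subgraph of minimum degree at least $\Delta$ on a non-empty set $U$. Put each member of $U$ into $W$ independently with probability $1/(4t)$. If $\Delta$ is large enough in terms of $t$, each member of $U$ has probability at least $1/2$ of lying outside $W$ with more than $2t+1$ neighbours in $W$, and so of receiving a pair. This gives the contradiction $|U|/2\le t\,\mathbb E|W|=|U|/4$. For such a $\Delta$, every subgraph thus has a vertex of degree less than $\Delta$, and hence average degree at most $2\Delta$.

We build the order from last to first. Let $W$ be the set of customers not yet placed, and maintain that every placed customer has at most $4\Delta$ neighbours in $W$. Any pair in $W$ with a common neighbour outside $W$ lies in the neighbourhood of a customer who receives a pair. So there are at most $t|W|\binom{4\Delta}{2}\le8t\Delta^2|W|$ such pairs. Fewer than half of the members of $W$ lie in more than $32t\Delta^2$ of them, and fewer than half have more than $4\Delta$ neighbours in $W$. Choose a member $v$ with neither property and place her last among $W$. The invariant is preserved, and $|Q(v)|\le1+4\Delta+32t\Delta^2$.
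\end{proof}

\begin{theorem}\label{thm:classes}
Let $\mathcal G$ be a class of networks closed under taking subgraphs. Then $\rho_1$ is bounded on $\mathcal G$ if and only if $\tau$ is bounded on $\mathcal G$.
\end{theorem}

\begin{proof}
If $\tau$ is bounded, apply Lemma~\ref{lem:sparse} and Proposition~\ref{prop:col}. Otherwise $\mathcal G$ contains the $1$-subdivisions of graphs $H$ of arbitrarily large density $d>1$. Deleting vertices of degree at most $1$ does not lower the density, so we may assume that $H$ has minimum degree at least $2$. We show that its $1$-subdivision has $\rho_1\ge d/3$.

Write $z_{pq}=z_{qp}$ for the customer who subdivides the edge $pq$. For a vertex $p$ of $H$, let $V_p$ consist of $p$, her neighbours in $H$, and the customers who subdivide edges not containing $p$. Let each voter put her weight on herself, each $z_{pq}$ on $q$, and each remaining vertex of $H$ on an adjacent subdividing customer. This shows that $V_p$ is admissible and $h(V_p)\le3$.

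Fix a friends-only system, and let $\theta_{pq}$ be the rating of $z_{pq}$ when she abstains, $p$ reports $1$ and $q$ reports $0$. With voters $V_p$, consider raising $p$ from $0$ to $1$, once when all other voters report $0$ and once when they all report $1$. In neither case can a rating fall. The two gains are thus at least $\sum_q\theta_{pq}$ and $\sum_q(1-\theta_{qp})$, where $q$ ranges over the neighbours of $p$ in $H$. Summed over $p$, these bounds total twice the number of edges of $H$. As there are two bribes per vertex, one of them gains at least $d$.
\end{proof}

\section{Conclusive remarks}\label{sec:conclusion}

Personalised rating combines two restrictions: a customer is influenced only by her friends, and the rule that computes her rating looks only at her friends. Under the first alone, \brat{} is optimal for every network, set of voters and price. Adding the second costs a factor $n^{1-o(1)}$ in the worst case, whatever the rule, and the Ruzsa--Szemer\'edi function determines this factor up to $O(\log n)$. A platform that wants near-optimal protection from an informed briber on arbitrary networks must therefore take into account who has voted beyond each customer's circle.

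Several questions remain. We do not know whether the logarithmic factor in Theorem~\ref{thm:main} can be removed, nor the exact exponent of $\rho_r(n)$ for any $r\ge3$. Our choice of close friends requires finding large induced matchings, and an efficient construction with the same guarantee would be of interest. Finally, our lower bounds use carefully chosen sets of voters, and they do not settle what friends-only systems can achieve when customers abstain at random.

\end{document}
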